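\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yr}{\mathbf{y}_{rep}}

\title{\bf Predictive Risk of Variational Bayes for Misspecified Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive comparison of misspecified models requires an expansion of the Kullback--Leibler risk with an error that tends to zero. Li, Mallick, Zeng and Zhang (2025) gave such expansions for the plug-in and posterior predictive distributions of mean-field variational Bayes. We prove both by one short argument under weaker conditions: two derivatives, two moments and a continuous prior. When each sample is centered at its own likelihood maximizer, both penalties come from a single Gaussian convolution. The normal limit of the variational posterior and the convergence of expectations are proved here in full. The resulting information criteria are asymptotically unbiased once their estimated penalties are truncated on an event of probability $o(1/n)$. An example shows that, without a modification of this kind, they need not have an expectation.
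\end{abstract}

\section{Introduction}

A parametric model is usually only an approximation to the process that generated the data. A natural way to compare such models is to ask how well each would predict a fresh sample. The criteria of \citet{akaike} and \citet{takeuchi} answer this question for maximum likelihood. They estimate the Kullback--Leibler (KL) risk by adding a penalty to the fitted deviance.

Two lines of work bear on the same question for variational Bayes (VB). The first studies the exact Bayesian predictive distribution of a future sample comparable in size to the observed one; see \citet{kitagawa}, \citet{yano} and \citet{lyz}. The Gaussian calculation that we use, which yields a log-determinant plus a quadratic form, is familiar from that literature. The second studies the VB posterior itself. \citet{wb1,wb2} proved its asymptotic normality by $\Gamma$-convergence, and \citet{han} obtained finite-sample bounds. \citet{nguyen} gave a short proof of consistency from the Donsker--Varadhan inequality, tightness and lower semicontinuity.

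\citet{lmzz}, henceforth LMZZ, joined these lines. Their main results, Theorems 3.1 and 3.2, expand the risks of the VB plug-in and VB posterior predictive distributions. The criteria $\mathrm{VDIC}_M$ and $\mathrm{VPIC}$ are obtained by estimating the penalties. Theirs is the only proof of these expansions known to us. It treats the two risks separately, and imports both the normal approximation to the VB posterior and moment bounds for the likelihood maximizer. For the second risk it also uses three lemmas on an auxiliary two-sample estimator, a Laplace approximation and a six-term decomposition. In several places it replaces the expectation of an $o_p(1)$ remainder by $o(1)$, which requires a further argument.

In this paper, we give a shorter proof that needs none of those intermediate results. First, we measure the predictive loss against the maximized likelihood of the \emph{future} sample. The difference is nonnegative, Jensen's inequality bounds it from above, and its limit is a Gaussian convolution. The plug-in distribution is the case of zero variance. Second, we discard a set of samples of probability $o(1/n)$. Log-likelihoods are of order $n$, so this costs $o(1)$ in expectation, and the analysis on the remaining samples is deterministic. Third, we derive the VB limit on those samples directly. This step is a condensed form of the argument of Wang and Blei, with the compactness reasoning used by \citet{nguyen}. Finally, we turn to the estimated penalties. Here Theorems 4.1 and 4.2 of LMZZ are false as literally stated, and we prove a corrected version.

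Section 2 fixes the setting, and Section 3 states the risk expansions. Section 4 treats the information criteria, Section 5 gives the counterexample, and Section 6 concludes. The theorems are proved in the Appendix.

\section{Inference for Misspecified Models: A Brief Review}

Let $\y=(y_1,\dots,y_n)$ be a sample from a density $g$. We fit a model $p(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb R^P$, which need not contain $g$. Put
\[
l_t(\theta)=\ln p(y_t|\theta),\qquad L_n=\sum_{t=1}^n l_t,\qquad \ell=El_1 .
\]
The quasi maximum likelihood estimator $\hat\theta$ maximizes $L_n$, and the pseudo-true value $\theta_0$ maximizes $\ell$ \citep{white}.

A prior density $p(\theta)$ gives the posterior $p(\theta|\y)\propto p(\theta)e^{L_n(\theta)}$ on $\Theta$. Write $\KL(q,\pi)=\int\ln(dq/d\pi)\,dq$, with value $\infty$ unless $q\ll\pi$. The mean-field VB posterior and its mean are
\[
p^{VB}(\cdot|\y)=\mathop{\arg\min}_{q=q_1\otimes\cdots\otimes q_P}\KL\big(q,p(\cdot|\y)\big),
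\qquad
\bar\theta=\int\theta\,p^{VB}(\theta|\y)\,d\theta .
\]
As is implicit in LMZZ, $\hat\theta$ and $p^{VB}$ denote measurable solutions of their optimization problems. They need not be unique. If $\Theta$ is not convex, $\bar\theta$ may fall outside $\Theta$, where the model is undefined. In that event we replace it by an arbitrary fixed point of $\Theta$.

\section{Risk of Variational Predictive Distributions under Misspecification}

Let $\yr$ be an independent copy of $\y$. A decision $d$ specifies a predictive density $p(\yr|\y,d)$. Up to a constant that depends on neither the model nor the decision, twice its expected KL loss is
\[
\Risk(d)=E_{\y}E_{\yr}\big[-2\ln p(\yr|\y,d)\big].
\]
Define
\[
A=-E\nabla^2l_1(\theta_0),\qquad B=\operatorname{Var}\nabla l_1(\theta_0),\qquad C=A^{-1}BA^{-1},
\]
and let $D$ be the diagonal part of $A$. In the notation of LMZZ, $A=-\mathbf H_n$, $B=\mathbf B_n$, $C=\mathbf C_n$ and $D=-\mathbf H_n^d$. For i.i.d.\ data these do not depend on $n$. We impose four conditions.

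\medskip
\noindent\textbf{Condition 1}: The observations are i.i.d., and $\Theta$ is compact.

\smallskip
\noindent\textbf{Condition 2}: Almost surely, $l_t$ is twice continuously differentiable on $\Theta$ and $\sup_\Theta\|\nabla^jl_t\|\le M_t$ for $j=0,1,2$, where $M_t=M(y_t)$ and $EM_1^2<\infty$.

\smallskip
\noindent\textbf{Condition 3}: The maximizer $\theta_0$ is unique and interior to $\Theta$, and $A$ is positive definite.

\smallskip
\noindent\textbf{Condition 4}: The prior density is continuous on $\Theta$, and $p(\theta_0)>0$.
\medskip

These follow from Assumptions 1--8 of LMZZ. Condition 1 is their Assumptions 1 and 2, Condition 2 follows from 3 and 5, Condition 3 from 6 and 7, and Condition 4 from 8. Their assumptions ask for eight derivatives, more than two moments and a three times differentiable prior. We use neither their Lipschitz Assumption 4 nor the nonsingularity of $B$.

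\subsection{Risk of the Plug-in Predictive Distribution}

The decision $d_1$ predicts with $p(\yr|\bar\theta)$.

\begin{theorem}[Theorem 3.1 of LMZZ]\label{t1}
Under Conditions 1--4,
\[
\Risk(d_1)=E\big[-2L_n(\hat\theta)\big]+b_1+o(1),\qquad b_1=2\tr(BA^{-1}).
\]
\end{theorem}

\subsection{Risk of the Posterior Predictive Distribution}

The decision $d_2$ predicts with $\int p(\yr|\theta)\,p^{VB}(\theta|\y)\,d\theta$.

\begin{theorem}[Theorem 3.2 of LMZZ]\label{t2}
Under Conditions 1--4,
\[
\Risk(d_2)=E\big[-2L_n(\hat\theta)\big]+b_2+o(1),
\]
where
\[
b_2=\ln\det(I+AD^{-1})+\tr(BA^{-1})-\tr\big[(A+D)^{-1}(B+DCD)\big]+\tr(DC).
\]
\end{theorem}

\begin{remark}\label{r1}
Both penalties are values of the function
\begin{equation}\label{b}
b(\Sigma)=\ln\det(I+A\Sigma)+2\tr\big[(A^{-1}+\Sigma)^{-1}C\big].
\end{equation}
Clearly $b_1=b(0)$. To see that $b_2=b(D^{-1})$, add the two expressions
\[
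(A^{-1}+D^{-1})^{-1}=A-A(A+D)^{-1}A=D-D(A+D)^{-1}D,
\]
multiply by $C$, take traces and use $ACA=B$.
\end{remark}

\begin{remark}
The proof is unchanged if the variational family factorizes over blocks of coordinates, with $D$ the corresponding block-diagonal part of $A$. A single block gives the exact posterior, for which $D=A$ and $b_2=P\ln2+\tr(BA^{-1})$.
\end{remark}

\section{Predictive Information Criteria based on VB}

The matrices $A$ and $B$ are estimated by
\[
\hat A=-\frac1n\nabla^2L_n(\bar\theta),\qquad
\hat B=\frac1n\sum_{t=1}^n\nabla l_t(\bar\theta)\nabla l_t(\bar\theta)' .
\]
For $a=1,2$, let $\hat b_a$ be $b_a$ computed from $(\hat A,\hat B)$ in place of $(A,B)$. The criteria of LMZZ are
\[
\mathrm{VDIC}_M=-2L_n(\bar\theta)+\hat b_1,\qquad
\mathrm{VPIC}=-2L_n(\bar\theta)+\hat b_2 .
\]
Their Theorems 4.1 and 4.2 assert that these are asymptotically unbiased for the two risks. However, the assumptions allow $\hat A$ to be nearly singular on rare samples, and Section 5 shows that the expectations can then fail to exist. We therefore set $\hat b_a^\circ=\hat b_a$ if $\hat b_a$ is defined and $|\hat b_a|\le n$, and $\hat b_a^\circ=n$ otherwise.

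\begin{theorem}\label{t3}
Under Conditions 1--4, for $a=1,2$, we have $\hat b_a^\circ=\hat b_a$ with probability $1-o(1/n)$, and
\[
E\big[-2L_n(\bar\theta)+\hat b_a^\circ\big]=\Risk(d_a)+o(1).
\]
If there is a constant $\lambda>0$ such that $\hat A\succeq\lambda I$ almost surely for all large $n$, the same expansion holds for the untruncated criteria $\mathrm{VDIC}_M$ and $\mathrm{VPIC}$.
\end{theorem}

\section{An Example: The Curved Normal Model}

Let $y_t=(x_t,z_t)$ be standard normal in $\mathbb R^2$. Fit the model $N\big((\theta,\theta^2)',I\big)$ with the uniform prior on $\Theta=[-1,1]$. Then $l_t$ is a polynomial in $\theta$ whose coefficients have all moments, $\ell(\theta)=\ell(0)-(\theta^2+\theta^4)/2$, and $A=B=1$. Thus Assumptions 1--8 of LMZZ hold, and the model is even correctly specified.

\begin{proposition}
In this model, for every $n\ge2$, neither $\mathrm{VDIC}_M$ nor $\mathrm{VPIC}$ has an expectation.
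\end{proposition}

\begin{proof}
Since $P=1$, the VB posterior is the exact posterior, and
\[
\hat b_1=2\hat B/\hat A,\qquad \hat b_2=\ln2+\hat B/\hat A,\qquad \hat A=1-2\bar z+6\bar\theta^2,
\]
where $\bar x,\bar z$ denote sample means. The posterior mean $\bar\theta$ is a smooth function of the data, and by symmetry it vanishes when $\bar x=0$. At the sample with $(x_1,\dots,x_n)=(1,-1,0,\dots,0)$ and all $z_t=1/2$, we therefore have
\[
\hat A=0,\qquad \partial\hat A/\partial z_1=-2/n,\qquad \hat B=2/n .
\]
Near this sample, $\hat A$ can replace $z_1$ as a coordinate, while $\hat B$ and the density of the data stay bounded away from zero. As $1/s$ is not integrable on either side of $s=0$, the positive and negative parts of $\hat B/\hat A$ both have infinite expectation. The term $L_n(\bar\theta)$ is integrable, so the claim follows.
\end{proof}

\section{Conclusion}

The two risk expansions of LMZZ are the cases $\Sigma=0$ and $\Sigma=D^{-1}$ of formula \eqref{b}. The proof uses only two properties of the rescaled VB posterior: it has a normal weak limit, and its second moment is bounded. Both hold uniformly outside a set of samples too small to affect the risk. The same estimates justify $\mathrm{VDIC}_M$ and $\mathrm{VPIC}$, after a truncation that guards against a nearly singular sample Hessian.

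\begin{thebibliography}{99}\small

\bibitem[Akaike(1973)]{akaike}
Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.

\bibitem[Baum and Katz(1965)]{baum}
Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. \emph{Transactions of the American Mathematical Society}, 120, 108--123.

\bibitem[Billingsley(1999)]{bill}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.

\bibitem[Han and Yang(2019)]{han}
Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

\bibitem[Jennrich(1969)]{jennrich}
Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics}, 40, 633--643.

\bibitem[Kitagawa(1997)]{kitagawa}
Kitagawa, G. (1997). Information criteria for the predictive evaluation of Bayesian models. \emph{Communications in Statistics: Theory and Methods}, 26, 2223--2246.

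\bibitem[Li et~al.(2025)]{lmzz}
Li, Y., Mallick, S. K., Zeng, T. and Zhang, J. (2025). Comparing misspecified models with big data: A variational Bayesian perspective. arXiv:2507.00763.

\bibitem[Li et~al.(2017)]{lyz}
Li, Y., Yu, J. and Zeng, T. (2017). Deviance information criterion for Bayesian model selection: Justification and variation. SMU Economics and Statistics Working Paper 15-2017.

\bibitem[Masuda and Shimizu(2014)]{masuda}
Masuda, H. and Shimizu, Y. (2014). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. arXiv:1406.6751.

\bibitem[Miller(2021)]{miller}
Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{Journal of Machine Learning Research}, 22, 1--53.

\bibitem[Nguyen et~al.(2026)]{nguyen}
Nguyen, H. D., Westerhout, J., Guilmeau, T. and Arbel, J. (2026). Consistency of variational approximations under bounded Kullback--Leibler divergence. arXiv:2606.13230.

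\bibitem[Polyanskiy and Wu(2025)]{pw}
Polyanskiy, Y. and Wu, Y. (2025). \emph{Information Theory: From Coding to Learning}. Cambridge University Press.

\bibitem[Takeuchi(1976)]{takeuchi}
Takeuchi, K. (1976). Distribution of information statistics and a criterion of model fitting (in Japanese). \emph{Suri Kagaku}, 153, 12--18.

\bibitem[Wang and Blei(2019a)]{wb1}
Wang, Y. and Blei, D. M. (2019a). Frequentist consistency of variational Bayes. \emph{Journal of the American Statistical Association}, 114, 1147--1161.

\bibitem[Wang and Blei(2019b)]{wb2}
Wang, Y. and Blei, D. M. (2019b). Variational Bayes under model misspecification. \emph{Advances in Neural Information Processing Systems}, 32. arXiv:1905.10859.

\bibitem[White(1982)]{white}
White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50, 1--25.

\bibitem[Yano and Komaki(2015)]{yano}
Yano, K. and Komaki, F. (2015). Information criteria for multistep ahead predictions. arXiv:1503.02390.

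\end{thebibliography}

\appendix
\section{Proofs of the Theorems and Related Lemmas}

\subsection{Notation and Standard Facts}

We write $E[X;F]=E[X1_F]$ and use $\Rightarrow$ for weak convergence. The letters $c,K$ denote positive constants that depend on neither $n$ nor the data, and $K$ may change between occurrences. We discard the null set on which Condition 2 fails. In the local coordinate $u=\sqrt n(\theta-\hat\theta)$, which ranges over $\Theta_n=\sqrt n(\Theta-\hat\theta)$, put
\[
V_n(u)=L_n(\hat\theta)-L_n(\hat\theta+u/\sqrt n)\ge0,\qquad V(u)=\tfrac12u'Au .
\]
The score $S_n=n^{-1/2}\nabla L_n(\theta_0)$ has covariance $B$. Its mean is zero, since dominated convergence gives $E\nabla l_1(\theta_0)=\nabla\ell(\theta_0)=0$.

Besides basic measure-theoretic probability, we use two textbook facts.
\begin{itemize}
\item[(F1)] If $\xi_t$ are i.i.d., centered and square integrable, then $\|n^{-1/2}\sum_{t\le n}\xi_t\|^2$ is uniformly integrable. Indeed, these nonnegative variables converge in law by the central limit theorem, and they have the same mean as their limit \citep[Theorem 3.6]{bill}.
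\item[(F2)] For probability laws on $\mathbb R^P$ and measurable $f\ge0$, we have $\int f\,dq\le\KL(q,\pi)+\ln\int e^f d\pi$. If $q_n\Rightarrow q$ and $\pi_n\Rightarrow\pi$, then $\KL(q,\pi)\le\liminf\KL(q_n,\pi_n)$ \citep[Theorems 4.6 and 4.9]{pw}.
\end{itemize}

\subsection{Three Lemmas}

The first lemma combines the usual proof of the uniform law of large numbers \citep{jennrich} with a simple case of the rates of \citet{baum}.

\begin{lemma}\label{l1}
There are numbers $\varepsilon_n\to0$ such that the set $G_n$ of samples satisfying
\[
\sup_\Theta\big|L_n/n-\ell\big|+\sup_\Theta\big\|\nabla^2L_n/n-E\nabla^2l_1\big\|\le\varepsilon_n
\]
has $\Pr(G_n^c)=o(1/n)$. Moreover, $E[\sum_{t\le n}M_t;F_n]\to0$ for any events $F_n$ of probability $o(1/n)$.
\end{lemma}

\begin{proof}
Let a bar denote an average over $t\le n$, and fix $\varepsilon>0$. For scalar $\xi_t$ as in (F1),
\begin{equation}\label{tail}
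n\Pr(|\bar\xi|>\varepsilon)\le\varepsilon^{-2}E\big[n\bar\xi^2;\,n\bar\xi^2>n\varepsilon^2\big]\to0 .
\end{equation}
Let $f_t$ be $l_t$ or an entry of $\nabla^2l_t$, and put $w_t=\sup_{\|\theta-\vartheta\|\le\eta}|f_t(\theta)-f_t(\vartheta)|\le2M_t$. By dominated convergence, we can choose $\eta>0$ so that $Ew_1\le\varepsilon$. If $N$ is a finite $\eta$-net of $\Theta$, then
\[
\sup_\Theta|\bar f-Ef_1|\le\max_N|\bar f-Ef_1|+|\bar w-Ew_1|+2\varepsilon .
\]
By \eqref{tail}, the left side exceeds $4\varepsilon$ with probability $o(1/n)$. This holds for each fixed $\varepsilon$, hence also when $\varepsilon$ decreases to zero slowly enough. For the last claim, the Cauchy--Schwarz inequality gives
\[
E\Big[\sum_{t\le n}M_t;F_n\Big]\le n\Pr(F_n)\,EM_1+\big(n\Pr(F_n)\operatorname{Var}M_1\big)^{1/2}\to0 .\qedhere
\]
\end{proof}

A \emph{good sequence} is a deterministic choice of one sample from $G_n$ for each of infinitely many $n$. A quantity tends to zero, or is eventually bounded, uniformly on $G_n$ if and only if it does so along every good sequence. The next two lemmas are therefore deterministic, as in the treatment of exact posteriors by \citet{miller}.

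\begin{lemma}\label{l2}
Uniformly on $G_n$, we have $\hat\theta\to\theta_0$, $V_n\to V$ uniformly on compact sets, and $\sqrt n(\hat\theta-\theta_0)=(A^{-1}+o(1))S_n$. For all large $n$ and all samples in $G_n$,
\begin{equation}\label{quad}
c\|u\|^2\le V_n(u)\le K\|u\|^2\qquad(u\in\Theta_n).
\end{equation}
\end{lemma}

\begin{proof}
On $G_n$ we have $\ell(\hat\theta)\ge\ell(\theta_0)-2\varepsilon_n$. Since $\ell$ is continuous on a compact set and has a unique maximizer, $\hat\theta\to\theta_0$. Hence, for large $n$, $\nabla L_n(\hat\theta)=0$ and $\Theta_n$ contains any given compact set. Also $-\nabla^2L_n/n\to A$ uniformly on balls shrinking to $\theta_0$. Taylor's formula at $\hat\theta$, applied to $L_n$ and to $\nabla L_n$, now gives the second and third claims.

For \eqref{quad}, fix an open ball $U\subset\Theta$ about $\theta_0$, so small that $A/2\preceq-\nabla^2L_n/n\preceq2A$ on $U$ for all large $n$ and all samples in $G_n$. By Taylor's formula, the ratio
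\[
\frac{L_n(\hat\theta)-L_n(\theta)}{n\|\theta-\hat\theta\|^2}
\]
lies between two positive constants on $U\setminus\{\hat\theta\}$. On the compact set $\Theta\setminus U$, it converges uniformly to the positive continuous function $(\ell(\theta_0)-\ell(\theta))/\|\theta-\theta_0\|^2$.
\end{proof}

\begin{lemma}\label{l3}
Let $q_n$ be the law of $u$ under $p^{VB}(\cdot|\y)$, and let $m_n$ be its mean. Along every good sequence,
\[
\int\|u\|^2dq_n=O(1),\qquad q_n\Rightarrow N(0,D^{-1}),\qquad m_n\to0 .
\]
\end{lemma}

\begin{proof}
The exact posterior density $\pi_n$ of $u$ is proportional to $p(\hat\theta+u/\sqrt n)e^{-V_n(u)}$ on $\Theta_n$. The prior is bounded, so by Lemma \ref{l2} and dominated convergence the normalizing constant tends to $p(\theta_0)\int e^{-V}>0$. Thus $\pi_n(u)\le Ke^{-c\|u\|^2}$ for large $n$, and $\pi_n$ converges to the density of $\pi=N(0,A^{-1})$ uniformly on compact sets. In particular, $\pi_n\Rightarrow\pi$.

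The change of variable preserves both $\KL$ and product laws, so $q_n$ minimizes $\KL(\cdot,\pi_n)$ among product laws. Let $\gamma=N(0,D^{-1})$, and let $\gamma_r$ be $\gamma$ conditioned on $[-r,r]^P$. Since $\gamma_r$ is a product law,
\[
\limsup_n\KL(q_n,\pi_n)\le\lim_{r\to\infty}\lim_n\KL(\gamma_r,\pi_n)
=\KL(\gamma,\pi)=\frac12\ln\frac{\det D}{\det A}=:\kappa .
\]
Now (F2) with $f(u)=c\|u\|^2/2$ bounds the second moments of $q_n$. Hence $(q_n)$ is tight.

Any subsequential limit $q$ is a product law with finite second moments, and $\KL(q,\pi)\le\kappa$ by (F2). Let $m$ be its mean. Its covariance matrix is diagonal, so
\[
\int u'Au\,dq=m'Am+\int(u-m)'D(u-m)\,dq .
\]
Comparing the log-densities of $\pi$ and $N(m,D^{-1})$, we obtain
\[
\KL(q,\pi)=\kappa+\tfrac12m'Am+\KL\big(q,N(m,D^{-1})\big).
\]
This forces $m=0$ and $q=\gamma$. Therefore $q_n\Rightarrow\gamma$, and the bounded second moments give $m_n\to0$.
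\end{proof}

In particular, for large $n$ the VB mean $\hat\theta+m_n/\sqrt n$ lies in $\Theta$ on all of $G_n$, so the replacement described in Section 2 does not occur there.

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

For Theorem \ref{t1}, let $Q$ be the point mass at $\bar\theta$ and $\Sigma=0$. For Theorem \ref{t2}, let $Q=p^{VB}(\cdot|\y)$ and $\Sigma=D^{-1}$. Let $\nu_n$ be the law of $u$ under $Q$. By Lemma \ref{l3}, in both cases $\nu_n\Rightarrow N(0,\Sigma)$ with bounded second moments along every good sequence.

A tilde marks quantities computed from $\yr$; in particular, $\tilde\theta$ maximizes $\tilde L_n$. Put $\Delta_n=\sqrt n(\hat\theta-\tilde\theta)$ and
\begin{equation}\label{regret}
R_n=2\tilde L_n(\tilde\theta)-2\ln\int e^{\tilde L_n(\theta)}dQ(\theta)
=-2\ln\int e^{-\tilde V_n(u+\Delta_n)}d\nu_n(u).
\end{equation}
The variables $\tilde L_n(\tilde\theta)$ and $L_n(\hat\theta)$ are integrable and have the same law. By Remark \ref{r1}, both theorems therefore say that $ER_n\to b(\Sigma)$.

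The convolution of $N(0,A^{-1})$ and $N(0,\Sigma)$ is $N(0,A^{-1}+\Sigma)$, so the Gaussian counterpart of \eqref{regret} is
\[
\Psi(z):=-2\ln\int e^{-V(u+z)}\,N(0,\Sigma)(du)=\ln\det(I+A\Sigma)+z'(A^{-1}+\Sigma)^{-1}z .
\]
The vector $Z_n=A^{-1}(S_n-\tilde S_n)$ has mean zero and covariance $2C$. Hence $E\Psi(Z_n)=b(\Sigma)$ for every $n$, and it suffices to prove that $E|R_n-\Psi(Z_n)|\to0$.

As usual in rigorous derivations of such criteria \citep[e.g.,][]{masuda}, we argue by uniform integrability. By (F1), $W_n=1+\|S_n\|^2+\|\tilde S_n\|^2$ is uniformly integrable, and $0\le\Psi(Z_n)\le KW_n$. Let $\mathcal G_n$ be the event that both samples lie in $G_n$, so that $\Pr(\mathcal G_n^c)=o(1/n)$.

\begin{enumerate}
\item[(i)] We always have $0\le R_n\le4\sum_{t\le n}\tilde M_t$. Lemma \ref{l1} and the uniform integrability of $W_n$ give $E[R_n+\Psi(Z_n);\mathcal G_n^c]\to0$.

\item[(ii)] On $\mathcal G_n$, for large $n$, Jensen's inequality and Lemmas \ref{l2} and \ref{l3} give
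\[
0\le R_n\le2\int\tilde V_n(u+\Delta_n)\,d\nu_n(u)\le K(1+\|\Delta_n\|^2)\le KW_n .
\]

\item[(iii)] For fixed $r$, $R_n-\Psi(Z_n)\to0$ uniformly on $\mathcal G_n\cap\{W_n\le r\}$. Indeed, any sequence of sample pairs from these sets has a subsequence along which $Z_n$ converges, say to $z$. Along it, $\Delta_n\to z$ by Lemma \ref{l2}. The last integrand in \eqref{regret}, extended by zero outside $\Theta_n$, takes values in $[0,1]$ and converges to $e^{-V(u+z)}$ uniformly on compact sets. Since $\nu_n\Rightarrow N(0,\Sigma)$, both $R_n$ and $\Psi(Z_n)$ tend to $\Psi(z)$.
\end{enumerate}
Together these give
\[
\limsup_nE|R_n-\Psi(Z_n)|\le K\sup_nE[W_n;W_n>r].
\]
The right side tends to zero as $r\to\infty$. \qed

\subsection{Proof of Theorem \ref{t3}}

The difference $L_n(\hat\theta)-L_n(\bar\theta)$ always lies in $[0,2\sum_{t\le n}M_t]$. On $G_n$, for large $n$, it equals $V_n(m_n)$, which tends to zero uniformly. By Lemma \ref{l1}, its expectation tends to zero. In view of Theorems \ref{t1} and \ref{t2}, it remains to treat the penalties.

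By Lemmas \ref{l2} and \ref{l3}, $\eta_n=\sup_{G_n}\|\bar\theta-\theta_0\|\to0$, so $\hat A\to A$ uniformly on $G_n$. Put $J_t=\nabla l_t\nabla l_t'$, so that $\|J_t\|\le M_t^2$. Dominated convergence and the $L^1$ law of large numbers give
\[
E\big[\|\hat B-B\|;G_n\big]\le
E\sup_{\|\theta-\theta_0\|\le\eta_n}\|J_1(\theta)-J_1(\theta_0)\|
+E\Big\|\frac1n\sum_{t\le n}J_t(\theta_0)-B\Big\|\to0 .
\]
Each $b_a$ is affine in $B$, with coefficients continuous in the positive definite matrix $A$. Hence
\begin{equation}\label{pen}
E\big[|\hat b_a-b_a|;G_n\big]\to0 .
\end{equation}
Let $F_n$ be the union of $G_n^c$ and $G_n\cap\{|\hat b_a|>n\}$. By \eqref{pen} and Markov's inequality, $\Pr(F_n)=o(1/n)$. For large $n$ we have $\hat b_a^\circ=\hat b_a$ outside $F_n$, and so
\[
E|\hat b_a^\circ-b_a|\le E\big[|\hat b_a-b_a|;G_n\big]+(n+b_a)\Pr(F_n)\to0 .
\]

Finally, suppose that $\hat A\succeq\lambda I$, and let $\hat D$ be its diagonal part. Then $0\le\ln\det(I+\hat A\hat D^{-1})\le\tr(\hat A\hat D^{-1})=P$ and $(\hat A^{-1}+\hat D^{-1})^{-1}\preceq\hat A$. Formula \eqref{b} therefore gives
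\[
0\le\hat b_a\le P+2\tr(\hat B\hat A^{-1})\le P+\frac{2}{\lambda n}\sum_{t\le n}M_t^2 .
\]
The right side is uniformly integrable, so $E[\hat b_a;G_n^c]\to0$. With \eqref{pen}, this gives $E\hat b_a\to b_a$. \qed

\end{document}
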